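# Replay Without Drift: Square-Root Rates for Policy Dual Averaging via Advantage Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An actor fitted to replayed advantage labels learns from the evaluations of older policies. The existing analysis of Regularized Dual Averaging Actor Critic (RDA2C) charges this staleness to a first-order drift term and obtains a $T^{-1/3}$ rate. It also assumes that replay covers every action at every comparator state. We remove both the drift term and the all-action requirement, without changing the algorithm or raising its error floor. When replay covers only the comparator's own state-action pairs, the regularized value gap reaches its floor at rate $\widetilde O(T^{-1/2})$. The annealed value gap reaches its floor at rate $T^{-\zeta/2}$ for every window length $t^\zeta$ with $\zeta<1$, and at rate $T^{-1/2+o(1)}$ for a nearly linear window. Explicit instances show that these exponents are optimal under the assumptions. The analysis also tolerates faster policy movement, down to a sharp threshold exponent. Under the original all-action assumption, the regularized rate improves to $T^{-2/3}$.

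## 1 Introduction

The length of a replay window is usually treated as a compromise. A long window supplies many labels, while a short window supplies labels that describe the current policy. The compromise is especially direct for RDA2C (Peng, Gordon, and Brantley, 2026), which fits one score model to all advantage labels in its window and acts by the softmax of that score. For a window of $t^\zeta$ rounds, their theorem has a variance term $T^{-\zeta/2}$ and a drift term $T^{\zeta-1}$. The two balance at $T^{-1/3}$.

We show that the drift term overstates the cost of old labels. The usual estimate multiplies the distance between two policies by the largest possible advantage. A softmax actor, however, moves probability mainly among actions whose scores are nearly tied, and such movement barely changes values. Small drift makes the score accurate, an accurate score makes the advantages of played actions small, and small advantages make the drift smaller still. Iterating this argument gives the main result.

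The difficulty is that the score is accurate only in mean square under past data. The actor can enter states and actions that its window has hardly seen, where the fit is unconstrained. We therefore split the drift into a uniform part, which contracts at every iteration of the argument, and a residual, which we control on average along the whole run.

- **A value bound without first-order drift.** For the same algorithm, we improve the regularized rate from $T^{-1/3}$ to $\widetilde O(T^{-1/2})$ and the annealed rate from $T^{-1/3}$ to $T^{-1/2+o(1)}$. The bounds do not depend on the number of states.
- **Weaker coverage and stability.** Peng et al. leave the removal of their all-action coverage assumption open. We replace it by coverage of the comparator alone, with no importance weighting. We also allow policy movement $t^{-\kappa}$ per round for any $\kappa\in(\zeta,1]$, or only a bound on the variation across a window.
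- **Matching instances.** We show that the remaining coverage factor, the exponent $1/2$, and the condition $\kappa>\zeta$ cannot be improved.

## 2 Preliminaries

Consider a discounted MDP with a countable state space, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and rewards $|r|\le R_{\max}$. We discard states that no policy reaches from the initial distribution. Set $H=1/(1-\gamma)$.

For a stationary policy $\pi$, let $J(\pi)$, $V^\pi$, $A^\pi$, and $P_\pi$ be its return, value, advantage, and state transition kernel. Its normalized discounted occupancies are $d^\pi(s)$ and $\mu^\pi(s,a)=d^\pi(s)\pi(a\mid s)$.

Inner products and norms of policies are statewise. For example, $\langle\pi,f\rangle$ is the function $s\mapsto\sum_a\pi(a\mid s)f(s,a)$. The negative entropy is $\varphi(\pi)=\langle\pi,\ln\pi\rangle$. Inequalities between functions or measures are pointwise.

## 3 Background

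### 3.1 The replay actor

Fix $\zeta\in(0,1)$, $\lambda>0$, $\beta\ge0$, and $T\ge2$. Starting from any $\pi_1$, RDA2C reads its round-$t$ policy from a fitted score $F_t$:
$$
\pi_t(\cdot\mid s)=\operatorname{softmax}\big(F_t(s,\cdot)/\alpha_t\big),\qquad \alpha_t=\lambda+\frac{\beta}{t-1},\qquad t\ge2 .
$$
Write $A_k,d_k,\mu_k$ for the advantage and occupancies of $\pi_k$. The replay window is $\mathcal W_t=\{t-W_t,\dots,t-1\}$ with $W_t=\lfloor t^\zeta\rfloor$, and we put $I_t=\mathcal W_t\cup\{t\}$. The replay marginal, and the replay average of a family of functions $(f_k)$, are
$$
\bar\mu_t=\frac1{W_t}\sum_{k\in\mathcal W_t}\mu_k,\qquad
[f]_t=\frac{\sum_{k\in\mathcal W_t}\mu_kf_k}{\sum_{k\in\mathcal W_t}\mu_k}.
$$
With exact labels, squared-loss regression has Bayes target $Z_t^A=[A]_t$. The score error is
$$
e_t=F_t-Z_t^A,\qquad \epsilon_t=\|e_t\|_{2,\bar\mu_t}.
$$

### 3.2 The existing guarantee

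Fix any stationary comparator $\pi^\star$, with occupancies $d^\star$ and $\mu^\star$. The ordinary and regularized gaps are
$$
\mathcal G_T=\frac1{T-1}\sum_{t=2}^T\big(J(\pi^\star)-J(\pi_t)\big),\qquad
\mathcal G_T^{\rm reg}=\mathcal G_T+\frac{\lambda H}{T-1}\sum_{t=2}^T\mathbb E_{d^\star}\big[\varphi(\pi_t)-\varphi(\pi^\star)\big].
$$
The all-action and single-policy coverage coefficients are
$$
C_{\rm cov}=\max_{2\le t\le T}\sup_{s,a}\frac{d^\star(s)}{\bar\mu_t(s,a)},\qquad
C_\star=\max_{2\le t\le T}\sup_{s,a}\frac{\mu^\star(s,a)}{\bar\mu_t(s,a)} ,
$$
so $1\le C_\star\le C_{\rm cov}$.

Theorem 5.1 of Peng et al. assumes $\sup_s\|\pi_{k+1}-\pi_k\|_1\le C_\pi/k$. It also assumes average fitting and critic errors at most $\bar\epsilon_{\rm fit}$ and $\epsilon_0$, and sampling error at most $C_{\rm var}t^{-\zeta/2}$. For fixed $\zeta$ it gives
$$
(1-\gamma)\mathcal G_T^{\rm reg}\le2\sqrt{C_{\rm cov}}\,(\bar\epsilon_{\rm fit}+\epsilon_0)
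+O\Big(C_{\rm loc}T^{\zeta-1}+\sqrt{C_{\rm cov}}\,C_{\rm var}T^{-\zeta/2}+\frac{\beta\ln|\mathcal A|\ln T}{T}\Big),\tag{1}
$$
where $C_{\rm loc}=(1+\gamma)R_{\max}C_\pi H^2/(1-2^{\zeta-1})$.

All-action coverage conflicts with convergence. If $\pi^\star$ is optimal at every state, the performance difference lemma gives, for every window,
$$
\frac{1-\gamma}{W_t}\sum_{k\in\mathcal W_t}\big(J(\pi^\star)-J(\pi_k)\big)
=\mathbb E_{\bar\mu_t}|A^{\pi^\star}|\ge\frac1{C_{\rm cov}}\sum_{s,a}d^\star(s)\,|A^{\pi^\star}(s,a)|.
$$
In a fixed MDP, the gap can therefore vanish with bounded $C_{\rm cov}$ only if every action at every comparator state is optimal. Bounded $C_\star$ imposes no such restriction.

### 3.3 Connections to key prior analyses

Two other analyses are especially close. Appendix C discusses further work and the origins of the proof techniques.

**Connection to POLITEX with replay.** Lazić et al. (2021) prove $O(\sqrt T)$ regret for a softmax of an estimated average $Q$-function in uniformly mixing MDPs. They assume uniformly bounded increments of the unnormalized score and error bounds under the comparator's state distribution. They verify these for averaged linear fits with feature excitation, and propose pooled replay regression as a heuristic.

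**Connection to StaQ.** Davey et al. (2025) prove convergence with a finite memory of past $Q$-functions. Their method stores those functions and combines them with fixed geometric weights, and their errors are measured in the supremum norm. In RDA2C the weights depend on the state and action, and errors are controlled only under replay.

## 4 Theoretical Analysis

All statements are deterministic, so they apply to every realized run that satisfies the assumptions.

**Assumption 4.1 (Stability).** For some $C_\pi\ge1$ and $\kappa\in(\zeta,1]$, one of the following holds.

- **(S) Stepwise.** $\sup_s\|\pi_{k+1}-\pi_k\|_1\le C_\pi k^{-\kappa}$ for $1\le k<T$.
- **(W) Windowwise.** $\sup_s\sum_a\big(\max_{k\in I_t}\pi_k(a\mid s)-\min_{k\in I_t}\pi_k(a\mid s)\big)\le C_\pi t^{\zeta-\kappa}$ for $2\le t\le T$.

**Assumption 4.2 (Replay error).** We have $\epsilon_t\le\epsilon_t^\circ+C_{\rm var}t^{-\zeta/2}$ with $\epsilon_t^\circ\ge0$. Under (S), the mean of $\epsilon_2^\circ,\dots,\epsilon_T^\circ$ is at most $\bar\epsilon$. Under (W), their root mean square is at most $\bar\epsilon$.

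The hypotheses of (1) imply (S) with $\kappa=1$. By the triangle inequality they also imply Assumption 4.2 with $\bar\epsilon=\bar\epsilon_{\rm fit}+\epsilon_0$. Condition (W) additionally permits jumps and fluctuations inside a window.

Define
$$
L=\ln(|\mathcal A|T),\quad M=2R_{\max}H+(\lambda+\beta)L,\quad K=200\,C_\star C_\pi HL^2,\quad m=\Big\lceil\frac1{\kappa-\zeta}\Big\rceil,\quad\Gamma=K^{6m^2}.
$$
For fixed exponents, $\Gamma$ is polylogarithmic in $T$ and $|\mathcal A|$.

**Theorem 4.3 (Replay value bound without first-order drift).** *Suppose Assumptions 4.1 and 4.2 hold and $C_\star<\infty$. Let $\mathcal R_T=\Gamma\,(C_{\rm var}T^{-\kappa/2}+MT^{-\kappa})$. Then*
$$
(1-\gamma)\mathcal G_T^{\rm reg}\le2\sqrt{C_\star}\,\bar\epsilon
+\min\Big\{\frac{8\sqrt{C_\star}\,C_{\rm var}}{T^{\zeta/2}},\ \frac{6C_\star C_{\rm var}^2L}{\lambda T^{\zeta}}\Big\}
+\frac{\Gamma\lambda}{T^{2(\kappa-\zeta)}}+\mathcal R_T\tag{2}
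$$
*and*
$$
(1-\gamma)\mathcal G_T\le\lambda\ln|\mathcal A|+2\sqrt{C_\star}\,\bar\epsilon+\frac{8\sqrt{C_\star}\,C_{\rm var}}{T^{\zeta/2}}+\mathcal R_T.\tag{3}
$$

In (2), the drift is squared and multiplied by the temperature. In (3) it is absent, and $\mathcal R_T=o(T^{-\zeta/2})$ because $\kappa>\zeta$. The floors are those of Peng et al. with $C_\star$ in place of $C_{\rm cov}$.

**Corollary 4.4 (Square-root rates).** *Take $\kappa=1$, and suppose the problem constants stay bounded as $T\to\infty$.*

1. *For fixed $\lambda$ and $\zeta\in[1/2,3/4]$, we have $\mathcal G_T^{\rm reg}\le2H\sqrt{C_\star}\,\bar\epsilon+\widetilde O(T^{-1/2})$.*
2. *For $\lambda\le T^{-1/2}$ and any fixed $\zeta\in(0,1)$, we have $\mathcal G_T\le2H\sqrt{C_\star}\,\bar\epsilon+O(T^{-\zeta/2})$.*
3. *For $\lambda\le T^{-1/2}$ and $\zeta=1-1/\lceil(\ln T)^{1/3}\rceil$, we have $\mathcal G_T\le2H\sqrt{C_\star}\,\bar\epsilon+T^{-1/2+o(1)}$.*

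These follow by substitution. In the last case $\ln\Gamma=O((\ln T)^{2/3}\ln\ln T)=o(\ln T)$.

When all-action coverage does hold, a short curvature argument gives a faster regularized rate.

**Proposition 4.5 (All-action rate).** *Under (S) with $\kappa=1$, Assumption 4.2, and $\zeta=2/3$,*
$$
(1-\gamma)\mathcal G_T^{\rm reg}\le2\sqrt{C_{\rm cov}}\,\bar\epsilon+\frac{\beta\ln|\mathcal A|(1+\ln T)}{T-1}
+\frac{3(C_{\rm loc}^2+C_{\rm cov}C_{\rm var}^2)}{\lambda}\,\frac{T^{1/3}}{T-1}.
$$

## 5 Tightness

We ask whether the regression term, the exponent $1/2$, or the stability condition can be improved. Each answer is negative, and each instance has a single state.

**Proposition 5.1 (Matching instances).** *Fix any $\gamma\in[0,1)$ and $\zeta\in(0,1)$. There are runs satisfying Assumption 4.2 with the following properties.*

1. **Regression term.** *For every integer $C\ge2$ and all $\lambda,\beta,\bar\epsilon,C_{\rm var}$, there is a constant policy path with $C_\star=C$ and*
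$$(1-\gamma)\mathcal G_T=\sqrt{C-1}\,\big(\bar\epsilon+C_{\rm var}T^{-\zeta/2}\big).$$
2. **Square-root rate.** *For every $T\ge8$, there is a run with $|\mathcal A|\le2T$, $R_{\max}=1$, $\lambda=1/(6\ln T)$, and $\beta=\bar\epsilon=0$. It satisfies (S) with $\kappa=1$, has $C_\pi,C_{\rm var},C_\star\le2$, and has*
$$(1-\gamma)\mathcal G_T^{\rm reg}\ge\tfrac18T^{-1/2}.$$
3. **Stability threshold.** *For every $\varepsilon\in(0,1/4)$, there is an infinite run obeying the inequality in (S) with $\kappa=\zeta$. It has finite $C_\pi$ and $C_{\rm var}$, $R_{\max}=1$, $C_{\rm cov}\le5$, $\beta=0$, $\lambda\le\varepsilon$, and $\bar\epsilon=6\varepsilon$, yet*
$$(1-\gamma)\mathcal G_T\to\tfrac12 .$$

The first instance also shows that coverage of the comparator cannot be dropped. The second matches (2) up to logarithmic factors when $\zeta\in[1/2,3/4]$. In the third, the actor alternates between a good and a bad action. Each action is labeled mostly while it is played almost deterministically, so both receive advantage labels near zero.

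## 6 Conclusion and Future Work

For a stable RDA2C actor, a longer polynomial window always improves the exponent of the annealed value bound, and replay needs to cover only the comparator. Three questions remain: whether $\Gamma$ can be made small, whether a linear window removes the $o(1)$ in Corollary 4.4, and whether $T^{-2/3}$ is optimal under all-action coverage.

## Appendix A. Proofs of the value bounds

The argument has three layers.

1. *Drift from advantages.* Label drift is controlled by the advantages on the small amount of probability that can move within a window.
2. *Advantages from drift.* The readout bounds those advantages by the temperature, the score error, and the drift.
3. *Change of measure.* Errors under replay transfer to the current occupancy, on average over rounds.

Section A.5 iterates these layers, and Section A.6 converts the result into value.

### A.1 Notation and standard facts

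Put
$$
\delta=\kappa-\zeta,\qquad\tau_t=C_\pi t^{-\delta},\qquad n=\lceil H\ln T\rceil,\qquad t_0=\lceil K^{2m^2+6m}\rceil .
$$
Note that $L>1$, $m\ge2$, and $1\le\delta m<2$. After multiplication by $1-\gamma$, the term of any single round in either gap is at most $M$. If $T<t_0$, then $\mathcal R_T\ge M$ and the theorem is immediate.

Assume $T\ge t_0$. Through Section A.6, the index $t$ and the sum $\sum_t$ range over $t_0\le t\le T$ unless stated otherwise. The definitions give
$$
\frac1T\le\tau_k\le K^{-2m-5}\qquad\text{for }t_0/2\le k\le T.\tag{4}
$$
Since $W_t/t\le\tau_t$, every $k\in I_t$ satisfies $k\ge0.99t$. We also have $n\le2HL$, $\gamma^n\le1/T$, and $(1-\tau_t)^{-n}\le2$. For $c\le1$ we use $\sum_{t=2}^Tt^{-c}\le LT^{1-c}$. Softmax policies have full support, so $\mu_k>0$ for $k\ge2$.

For any policies $\pi$ and $\sigma$, the Bellman equation and the performance difference lemma (Kakade and Langford, 2002) give
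$$
V^\sigma-V^\pi=\langle\sigma,A^\pi\rangle+\gamma P_\sigma(V^\sigma-V^\pi),\qquad
(1-\gamma)\big(J(\sigma)-J(\pi)\big)=\mathbb E_{d^\sigma}\langle\sigma-\pi,A^\pi\rangle.\tag{5}
$$
The flow equation and the identity $d^\pi-d^\sigma=\gamma d^\pi(P_\pi-P_\sigma)(I-\gamma P_\sigma)^{-1}$ give
$$
\gamma d^\pi P_\pi\le d^\pi,\qquad
\|d^\pi-d^\sigma\|_1\le\|\mu^\pi-\mu^\sigma\|_1\le H\,\mathbb E_{d^\pi}\|\pi-\sigma\|_1.\tag{6}
$$

For $f\ge0$, define the largest contribution of a $\tau_t$-portion of the policy:
$$
\mathsf T_tf(s)=\max\Big\{\sum_a\nu(a)f(s,a):\ 0\le\nu\le\pi_t(\cdot\mid s),\ \sum_a\nu(a)\le\tau_t\Big\}.
$$
This operator is monotone, subadditive, and positively homogeneous. It satisfies
$$
\mathsf T_t1=\tau_t,\qquad\tau_t\langle\pi_t,f\rangle\le\mathsf T_tf\le\langle\pi_t,f\rangle.\tag{7}
$$

### A.2 Layer 1: drift from advantages

**Lemma A.1 (Common core of a window).** *There is a policy $\sigma_t$ with $(1-\tau_t)\sigma_t\le\pi_k$ for every $k\in I_t$.*

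*Proof.* It suffices to show that $\min_{k\in I_t}\pi_k$ has mass at least $1-\tau_t$ at each state, and then normalize it. Under (W) this is immediate. Under (S),
$$
\pi_t-\min_{k\in I_t}\pi_k\le\sum_{j\in\mathcal W_t}(\pi_{j+1}-\pi_j)_+ .
$$
Each summand has mass at most $C_\pi j^{-\kappa}/2\le C_\pi t^{-\kappa}$, and there are at most $t^\zeta$ summands. ∎

For $2\le k\le T$, define the sensitivity
$$
D_k(s,a)=\sup\big\{|A^\sigma(s,a)-A_k(s,a)|:\ \sigma\text{ a policy with }(1-\tau_k)\sigma\le\pi_k\big\}\le2M.
$$
Since $\tau_k\ge\tau_t$ for $k\in I_t$, the core $\sigma_t$ is admissible for each such $k$. Hence
$$
|A^{\sigma_t}-Z_t^A|\le[D]_t,\qquad|A_t-Z_t^A|\le D_t+[D]_t.\tag{8}
$$

**Lemma A.2 (Sensitivity tail).** *For every constant $x\ge0$,*
$$
\mathbb E_{\mu_t}(D_t-4Hx)_+\le4n\,\mathbb E_{d_t}\big(\mathsf T_t|A_t|-x\big)_++2M/T.
$$

*Proof.* Let $g=(\mathsf T_t|A_t|-x)_+$, and let $\sigma$ be admissible in the definition of $D_t$. Then $\nu=\pi_t-(1-\tau_t)\sigma$ has mass $\tau_t$ and satisfies $0\le\nu\le\pi_t$. Because $\langle\pi_t,A_t\rangle=0$,
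$$
|\langle\sigma,A_t\rangle|=\frac{|\langle\nu,A_t\rangle|}{1-\tau_t}\le\frac{x+g}{1-\tau_t}.
$$
Unroll the first identity in (5) for $n$ steps, and use $P_\sigma\le P_{\pi_t}/(1-\tau_t)$ on the terms containing $g$. This gives
$$
|V^\sigma-V^{\pi_t}|\le2Hx+Y,\qquad Y=2\sum_{j<n}(\gamma P_{\pi_t})^jg+\frac MT.
$$
The function $Y$ does not depend on $\sigma$. Therefore
$$
D_t(s,a)\le4Hx+Y(s)+\gamma\,\mathbb E[Y(s')\mid s,a].
$$
By (6), the last two terms have total $\mu_t$-expectation at most $2\mathbb E_{d_t}Y\le4n\,\mathbb E_{d_t}g+2M/T$. ∎

### A.3 Layer 2: advantages from drift

Define
$$
\ell_t=-\ln\pi_t,\qquad B_t=A_t+\alpha_t\ell_t,\qquad
\hat e_t=\min\{|e_t|,M\}+\alpha_t(\ell_t-L)_+,\qquad f_t=D_t+[D]_t+\hat e_t.
$$
From $z_+\le e^z$ we get
$$
\langle\pi_t,(\ell_t-L)_+\rangle\le|\mathcal A|e^{-L}=1/T.\tag{9}
$$

**Lemma A.3 (Readout bounds).** *At every state,*
$$
\mathsf T_t|A_t|\le\tau_t\alpha_tL+4\mathsf T_tf_t,\qquad
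|\langle\sigma_t-\pi_t,B_t\rangle|\le4\mathsf T_tf_t,\qquad
|\langle\sigma_t-\pi_t,\ell_t\rangle|\le4\tau_tL.
$$

*Proof.* Fix the state and drop $t$. Since $\ell\ge0$, any two actions satisfy
$$
|\ell(a)-\ell(a')|\le L+(\ell(a)-L)_++(\ell(a')-L)_+.\tag{10}
$$
We first show that
$$
|B(a)-B(a')|\le f(a)+f(a').\tag{11}
$$
By the readout, $B=A-Z^A-e$ up to an action-independent constant. If $|e(a)|$ and $|e(a')|$ are both at most $M$, then (11) follows from (8). Otherwise
$$
f(a)+f(a')\ge M+\alpha(\ell(a)-L)_++\alpha(\ell(a')-L)_+ .
$$
In this case (11) follows from (10), $|A(a)-A(a')|\le2R_{\max}H$, and $M\ge2R_{\max}H+\alpha L$.

Together, (10) and (11) give $|A(a)-A(a')|\le\alpha L+2f(a)+2f(a')$. Averaging over $a'\sim\pi$ yields $|A|\le\alpha L+2f+2\langle\pi,f\rangle$. The first claim now follows from (7).

For the other claims, let $\nu=\pi-(1-\tau)\sigma$, so that $\sigma-\pi=(\tau\pi-\nu)/(1-\tau)$. Then
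$$
|\langle\sigma-\pi,B\rangle|=\frac1{1-\tau}\Big|\sum_{a,a'}\nu(a)\pi(a')\big(B(a')-B(a)\big)\Big|
\le2\big(\langle\nu,f\rangle+\tau\langle\pi,f\rangle\big)\le4\mathsf Tf.
$$
Finally, $\tau\langle\pi,\ell\rangle$ and $\langle\nu,\ell\rangle$ both lie in $[0,\mathsf T\ell]$. By (9) and (4), $\mathsf T\ell\le\tau L+1/T\le2\tau L$, which proves the third claim. ∎

### A.4 Layer 3: change of measure along the run

Define
$$
U_t=W_t\bar\mu_t,\quad\mu_t'=\min\{\mu_t,U_t\},\quad\xi_t=(\mu_t'-2\bar\mu_t)_+,\quad
\chi_t=\sum_{s,a}\frac{\xi_t^2}{\bar\mu_t},\quad\Lambda=\sum_t\|\mu_t-\mu_t'\|_1 .
$$
Here $\Lambda$ measures occupancy that exceeds everything in the window combined, and $\chi_t$ measures the remaining excess over replay.

**Lemma A.4 (Fresh occupancy).** *We have $\Lambda\le6HC_\pi LT^{1-\kappa}$. Under (S), $\chi_t\le6HL\tau_t$. Under (W), $\sum_t\chi_t\le36HL\sum_{t_0/2\le k\le T}\tau_k$.*

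*Proof under (S).* Put $\eta=HC_\pi t^{-\kappa}$, so that $W_t\eta\le H\tau_t$. By (6), consecutive occupancies indexed in $I_t$ are within total variation $\eta$. Since $U_t\ge\mu_{t-1}$, we have $\|\mu_t-\mu_t'\|_1\le\eta$. Summing over $t$ bounds $\Lambda$.

For $2\le z\le W_t$, let $E_z=\{\mu_t>z\bar\mu_t\}$ and $N=\lceil2W_t/z\rceil\le\min\{W_t,3W_t/z\}$. Average the inequality $\mu_t(E_z)\le\mu_{t-j}(E_z)+j\eta$ over $1\le j\le N$ to get
$$
\mu_t(E_z)\le\frac{W_t}N\bar\mu_t(E_z)+N\eta\le\frac12\mu_t(E_z)+\frac{3H\tau_t}z .
$$
Thus $\mu_t(E_z)\le6H\tau_t/z$. If $W_t\le2$, then $\chi_t=0$. Otherwise,
$$
\chi_t\le\mathbb E_{\mu_t}\big(\min\{\mu_t/\bar\mu_t,W_t\}-2\big)_+=\int_2^{W_t}\mu_t(E_z)\,dz\le6HL\tau_t .
$$

*Proof under (W).* For $t_0/2\le b\le T$, let $\omega_b=\max_{k\in I_b}\mu_k-\min_{k\in I_b}\mu_k$. At each state, $\max_{k\in I_b}\pi_k$ has mass at most $1+\tau_b$, and $\min_{k\in I_b}\pi_k$ has mass at least $1-\tau_b$. Substituting these two envelopes into the series defining the occupancy gives
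$$
\|\omega_b\|_1\le\frac{(1-\gamma)(1+\tau_b)}{1-\gamma(1+\tau_b)}-\frac{(1-\gamma)(1-\tau_b)}{1-\gamma(1-\tau_b)}\le3H\tau_b .
$$

Working backward from $T$, cover $[t_0,T]$ by disjoint blocks $\{b'+1,\dots,b\}$ with $b\ge t_0$ and $b'=b-W_b$. These blocks lie in $[t_0/2,T]$. Fix one and let $t$ range over it. Since $t-W_t$ is nondecreasing,
$$
\{b',\dots,t-1\}\subseteq\mathcal W_t\qquad\text{and}\qquad I_t\subseteq I_{b'}\cup I_b .
$$
The first inclusion gives $\mu_t-\mu_t'\le(\mu_t-\max_{b'\le j<t}\mu_j)_+$, which telescopes over the block to at most $\omega_b$. Also $\tau_b\le2C_\pi W_bb^{-\kappa}\le2C_\pi\sum_{b'<t\le b}t^{-\kappa}$. Summing over blocks bounds $\Lambda$.

The second inclusion gives $\xi_t\le\omega:=\omega_b+\omega_{b'}$, where $\|\omega\|_1\le9H\tau_b$. Let $X_t=\sum_{b'<j\le t}\xi_j$. Since $\xi_j\le\mu_j$ and $\xi_t\le U_t$, we have $X_t\le2U_t$. At each state-action pair, with $0/0=0$,
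$$
\sum_{b'<t\le b}\frac{\xi_t^2}{\bar\mu_t}\le2W_b\sum_{b'<t\le b}\frac{\xi_t^2}{X_t}
\le2W_b\int_0^{W_b\omega}\min\{1,\omega/z\}\,dz\le4LW_b\,\omega .
$$
Sum over pairs, use $W_b\tau_b\le\sum_{b'<t\le b}\tau_t$, and sum over blocks. ∎

Let
$$
c_t=\sqrt{2\tau_t}+\sqrt{\chi_t},\qquad\mathcal E=\sum_tc_t\epsilon_t+3M\Lambda+2Mt_0 .
$$
By Lemma A.4, $c_t^2\le16HL\tau_t$ under (S). In both cases, $\sum_tc_t^2\le76HL\sum_{t_0/2\le k\le T}\tau_k$. With (4) this gives $\sum_tc_t\epsilon_t^\circ\le K^{-m-2}(T-1)\bar\epsilon$, termwise under (S) and by Cauchy–Schwarz under (W).

We also have $\sum_tc_t^2\le KT^{1-\delta}$ and $\sum_tt^{-\zeta}\le KT^{1-\zeta}$. Applying Cauchy–Schwarz to the sampling error gives
$$
\mathcal E\le K^{-m-2}(T-1)\bar\epsilon+KC_{\rm var}T^{1-\kappa/2}+KMT^{1-\kappa}+2Mt_0.\tag{12}
$$

**Lemma A.5 (Transfer).** *Let $0\le y_k\le2M$ for $2\le k\le T$, and put $\Phi=\sum_{k=2}^T\mathbb E_{\mu_k}y_k$. Define $q_t=\langle\pi_t,y_t+[y]_t\rangle+\mathsf T_t\hat e_t$. Then $q_t\le6M$, and*
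$$
\sum_t\mathbb E_{\bar\mu_t}[y]_t\le3\Phi,\qquad\sum_t\mathbb E_{d_t}q_t\le5L\Phi+\mathcal E .
$$

*Proof.* The pointwise bound follows from (7) and (9).

Next, $\mathbb E_{\bar\mu_t}[y]_t=W_t^{-1}\sum_{k\in\mathcal W_t}\mathbb E_{\mu_k}y_k$. A given $k$ lies in at most $(k/0.99)^\zeta$ of these windows, each of length at least $k^\zeta/2$. This proves the first sum bound.

For the second, let $\Sigma=\sum_{j\le T}\mu_j$, which has mass $T$. Since $\mu_t'/U_t\le2\mu_t/(U_t+\mu_t)$, each $k\ge2$ satisfies
$$
\sum_{t:\,k\in\mathcal W_t}\frac{\mu_t'}{U_t}\le2\sum_{j=k+1}^T\frac{\mu_j}{\mu_k+\dots+\mu_j}
\le2\ln\frac\Sigma{\mu_k}\le4\ln T+\frac{2\Sigma}{T^2\mu_k}.
$$
Multiply by $\mu_ky_k$ and sum over $k,s,a$. Adding the contribution of $\mu_t-\mu_t'$ gives
$$
\sum_t\mathbb E_{\mu_t}[y]_t\le4L\Phi+4M+2M\Lambda .
$$

Finally, $\mathbb E_{d_t}\mathsf T_t\min\{|e_t|,M\}$ is the integral of $\min\{|e_t|,M\}$ against some measure $\nu\le\mu_t$ of mass at most $\tau_t$. This measure satisfies
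$$
\nu\le\min\{\nu,2\bar\mu_t\}+\xi_t+(\mu_t-\mu_t').
$$
By Cauchy–Schwarz, the first two pieces contribute at most $\sqrt{2\tau_t}\,\epsilon_t$ and $\sqrt{\chi_t}\,\epsilon_t$. Together with (9), this gives
$$
\sum_t\mathbb E_{d_t}\mathsf T_t\hat e_t\le\sum_tc_t\epsilon_t+M\Lambda+M .
$$
Add these estimates to $\sum_t\mathbb E_{\mu_t}y_t\le\Phi$, and use $5M\le2Mt_0$. ∎

### A.5 Iterating the layers

**Proposition A.6 (Drift contraction).** *Let $x_t=8HL\tau_t\alpha_t+2M(48H\tau_t)^m$. There are nonnegative functions $y_k$ and $q_t$, with $q_t\le6M$, such that*
$$
[D]_t\le2x_t+[y]_t,\qquad\mathsf T_tf_t\le3\tau_tx_t+q_t,\tag{13}
$$
$$
\sum_t\mathbb E_{\bar\mu_t}[y]_t\le3K^m\mathcal E,\qquad\sum_t\mathbb E_{d_t}q_t\le5LK^m\mathcal E.\tag{14}
$$

*Proof.* For $0\le i\le m$ and $2\le k\le T$, define
$$
x_k^{(i)}=8HL\tau_k\alpha_k+2M(48H\tau_k)^i,\qquad y_k^{(i)}=\big(D_k-x_k^{(i)}\big)_+ .
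$$
Let $\Phi_i$ and $q_t^{(i)}$ be the corresponding quantities of Lemma A.5. Since $D_k\le2M$, we have $\Phi_0=0$.

For $k\in I_t$, the bounds $k\ge0.99t$ and $\delta i<2$ give $x_k^{(i)}\le2x_t^{(i)}$. Hence
$$
D_t\le x_t^{(i)}+y_t^{(i)},\qquad[D]_t\le2x_t^{(i)}+[y^{(i)}]_t .
$$
By (7), both inequalities in (13) hold at every level $i$. Lemma A.3 then gives
$$
\mathsf T_t|A_t|\le\tau_t\big(\alpha_tL+12x_t^{(i)}\big)+4q_t^{(i)} .
$$
Because $48H\tau_t\le1/2$, we have $4H\tau_t(\alpha_tL+12x_t^{(i)})\le x_t^{(i+1)}$. Lemma A.2 therefore yields
$$
\mathbb E_{\mu_t}y_t^{(i+1)}\le16n\,\mathbb E_{d_t}q_t^{(i)}+2M/T.
$$
Each round $2\le k<t_0$ contributes at most $2M$ to $\Phi_{i+1}$. Summing and applying Lemma A.5,
$$
\Phi_{i+1}\le2Mt_0+32HL\,(5L\Phi_i+\mathcal E).
$$
Thus $\Phi_{i+1}+\mathcal E\le K(\Phi_i+\mathcal E)$, and so $\Phi_m+\mathcal E\le K^m\mathcal E$. Lemma A.5 at level $m$ gives (14). ∎

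### A.6 Final value bound

*Proof of Theorem 4.3.* Fix $t$, and abbreviate $\sigma=\sigma_t$, $\tau=\tau_t$, $\alpha=\alpha_t$, and $\psi=\langle\sigma-\pi_t,\ell_t\rangle$. Apply (5) to the pairs $(\pi^\star,\sigma)$ and $(\sigma,\pi_t)$. Since $F_t+\alpha\ell_t$ does not depend on the action,
$$
\begin{aligned}
(1-\gamma)\big(J(\pi^\star)-J(\pi_t)\big)
={}&\alpha\,\mathbb E_{d^\star}\langle\pi_t-\pi^\star,\ell_t\rangle
+\underbrace{\mathbb E_{d^\star}\langle\sigma-\pi^\star,e_t\rangle}_{\rm(I)}
+\underbrace{\mathbb E_{d^\star}\langle\pi^\star-\sigma,A^\sigma-Z_t^A\rangle}_{\rm(II)}\\
&+\underbrace{\alpha\big(\mathbb E_{d^\star}\psi-\mathbb E_{d^\sigma}\psi\big)}_{\rm(III)}
+\underbrace{\mathbb E_{d^\sigma}\langle\sigma-\pi_t,B_t\rangle}_{\rm(IV)} .
\end{aligned}
$$

**Coverage of the core.** Let $\bar d_t$ be the state marginal of $\bar\mu_t$. Lemma A.1 gives $(1-\tau)\bar d_t\sigma\le\bar\mu_t$. Summing $\mu^\star\le C_\star\bar\mu_t$ over actions gives $d^\star\le C_\star\bar d_t$. Hence
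$$
d^\star\max\{\pi^\star,\sigma\}\le C'\bar\mu_t,\qquad C'=1.02\,C_\star.\tag{15}
$$
This inequality replaces all-action coverage.

**The four terms.** Define $h\ge0$ and $v$ by
$$
h^2=\mathbb E_{d^\star}\|\sqrt{\pi^\star}-\sqrt{\pi_t}\|_2^2,\qquad v=\mathbb E_{d^\star}\|\pi^\star-\sigma\|_1 .
$$
We have $\|\sqrt{\pi_t}-\sqrt\sigma\|_2^2\le\|\pi_t-\sigma\|_1\le2\tau$. The standard Hellinger inequalities then give
$$
h^2\le\min\{2,\ \mathbb E_{d^\star}{\rm KL}(\pi^\star\|\pi_t)\},\qquad v\le\min\{2,\ 2h+2\tau\}.
$$
For (I), apply Cauchy–Schwarz with (15), and use $(p-q)^2/\max\{p,q\}\le\min\{|p-q|,\,4(\sqrt p-\sqrt q)^2\}$:
$$
{\rm(I)}\le\sqrt{C'}\,\epsilon_t\min\{\sqrt2,\ 2h+2\sqrt{2\tau}\}.
$$
For (II), use (8), (13), and (15). For (III), use Lemma A.3 and (6). These give
$$
{\rm(II)}\le2x_tv+C'\,\mathbb E_{\bar\mu_t}[y]_t,\qquad{\rm(III)}\le4HL\tau\alpha v.
$$
The first $n$ terms of the series for $d^\sigma$ are dominated by $(1-\tau)^{-n}d_t\le2d_t$, and the rest has mass at most $1/T$. By Lemma A.3 and (13),
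$$
{\rm(IV)}\le12\tau x_t+8\,\mathbb E_{d_t}q_t+24M/T.
$$
Since $\delta m\ge1$, we have $x_t\le8HL\tau\alpha+2MK^m/t$. Combining the four bounds,
$$
\begin{aligned}
(1-\gamma)\big(J(\pi^\star)-J(\pi_t)\big)\le{}&\alpha\,\mathbb E_{d^\star}\langle\pi_t-\pi^\star,\ell_t\rangle
+\sqrt{C'}\,\epsilon_t\min\{\sqrt2,\ 2h+2\sqrt{2\tau}\}\\
&+40HL\tau\alpha h+136HL\tau^2\alpha+\varrho_t,
\end{aligned}\tag{16}
$$
where
$$
\varrho_t=\frac{10MK^m}t+C'\,\mathbb E_{\bar\mu_t}[y]_t+8\,\mathbb E_{d_t}q_t+\frac{24M}T .
$$

**The residual.** By (14) and $\mathcal E\ge24M$,
$$
\sum_t\varrho_t\le46C_\star LK^m\mathcal E\le K^{m+1}\mathcal E .
$$
Rounds before $t_0$ contribute at most $Mt_0$ in total. Now apply (12) with $t_0\le2K^{2m^2+6m}$. Since $m\ge2$, we have $7K^{2m^2+7m+1}\le\Gamma/4$, and therefore
$$
\frac1{T-1}\Big(Mt_0+\sum_t\varrho_t\Big)\le\frac{\bar\epsilon}K+\frac{\mathcal R_T}2.\tag{17}
$$
We will also use
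$$
\sum_t(\alpha_t-\lambda)\ln|\mathcal A|\le2LM,\qquad\frac1{T-1}\sum_tt^{-\zeta/2}\le4T^{-\zeta/2},\qquad\sqrt{2C'}+\frac1K\le2\sqrt{C_\star}.\tag{18}
$$

**The ordinary gap.** At any state, let $p=\max_a\pi_t(a\mid s)$. Then
$$
\langle\pi_t-\pi^\star,\ell_t\rangle\le-\varphi(\pi_t)+\ln p\le\ln|\mathcal A|-\tfrac16 .
$$
For $p\le4/5$, the last step holds because $\ln p<-1/6$. For $p>4/5$, the entropy is at most $0.501+0.2\ln(|\mathcal A|-1)\le\ln|\mathcal A|-1/6$.

By (4), $40HL\tau h+136HL\tau^2\le1/6$. The right side of (16) is therefore at most $\alpha_t\ln|\mathcal A|+\sqrt{2C'}\epsilon_t+\varrho_t$. Averaging with (17) and (18) proves (3).

**The regularized gap.** The definition of KL divergence gives, for every $t\ge2$,
$$
\begin{aligned}
\alpha_t\langle\pi_t-\pi^\star,\ell_t\rangle+\lambda\big(\varphi(\pi_t)-\varphi(\pi^\star)\big)
&=(\alpha_t-\lambda)\big(\varphi(\pi^\star)-\varphi(\pi_t)\big)-\alpha_t{\rm KL}(\pi^\star\|\pi_t)\\
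&\le(\alpha_t-\lambda)\ln|\mathcal A|-\alpha_t{\rm KL}(\pi^\star\|\pi_t).
\end{aligned}\tag{19}
$$
Adding the entropy correction to (16) thus produces a term $-\alpha h^2$. Half of it absorbs the drift:
$$
40HL\tau\alpha h+136HL\tau^2\alpha-\tfrac12\alpha h^2\le936H^2L^2\tau^2\alpha\le K^2\alpha_tt^{-2\delta}.
$$
The other half acts on the sampling error $w_t=C_{\rm var}t^{-\zeta/2}$:
$$
{\rm(I)}-\tfrac12\alpha h^2\le\sqrt{2C'}\,\epsilon_t^\circ+\min\Big\{2\sqrt{C_\star}\,w_t,\ \frac{3C_\star w_t^2}\lambda\Big\}+3\sqrt{C_\star\tau_t}\,w_t .
$$
The required sums satisfy
$$
\sum_t\alpha_tt^{-2\delta}\le\lambda LT^{1-2\delta}+2M,\qquad
\sum_t3\sqrt{C_\star\tau_t}\,w_t\le KC_{\rm var}T^{1-\kappa/2},\qquad
\frac1{T-1}\sum_tt^{-\zeta}\le2LT^{-\zeta}.
$$
After averaging, the leftover terms total at most
$$
\frac{2LM+2K^2M+KC_{\rm var}T^{1-\kappa/2}}{T-1}\le\frac{\mathcal R_T}2 .
$$
Together with (17), (18), and $2K^2L\le\Gamma$, this proves (2). ∎

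### A.7 The all-action rate

*Proof of Proposition 4.5.* We use the window-tracking lemma from Layer 1 of Peng et al.: under (S) with $\kappa=1$, $\|A_t-Z_t^A\|_\infty\le C_{\rm loc}t^{\zeta-1}$ for all $t\ge2$.

Fix $t\ge2$ and let $z=(\mathbb E_{d^\star}\|\pi^\star-\pi_t\|_1^2)^{1/2}\le2$. By (5),
$$
(1-\gamma)\big(J(\pi^\star)-J(\pi_t)\big)=\mathbb E_{d^\star}\big[\langle\pi^\star-\pi_t,A_t-Z_t^A-e_t\rangle+\alpha_t\langle\pi_t-\pi^\star,\ell_t\rangle\big].
$$
All-action coverage gives $\mathbb E_{d^\star}\|e_t(s,\cdot)\|_2^2\le C_{\rm cov}\epsilon_t^2$. Add the entropy correction, and apply (19), Cauchy–Schwarz, and Pinsker's inequality. The resulting quantity is at most
$$
\frac{\beta\ln|\mathcal A|}{t-1}+2\sqrt{C_{\rm cov}}\,\epsilon_t^\circ
+z\big(C_{\rm loc}+\sqrt{C_{\rm cov}}\,C_{\rm var}\big)t^{-1/3}-\frac{\lambda z^2}2 .
$$
The last two terms total at most $(C_{\rm loc}^2+C_{\rm cov}C_{\rm var}^2)t^{-2/3}/\lambda$. Average over $t$, using $\sum_{t=2}^Tt^{-2/3}\le3T^{1/3}$. ∎

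### A.8 Scope of the results

As in Peng et al., stability, coverage, and regression accuracy are hypotheses about the run. We weaken the first two, but do not derive any of them for a particular optimizer or score class. The constant $\Gamma$ is very large and has not been optimized, so (1) can be numerically smaller at moderate $T$. The lower bounds show what these hypotheses can imply for this actor. They are not lower bounds for all learning algorithms.

## Appendix B. Proofs of the lower bounds

Each instance has one state that loops to itself. Thus $\mu_t=\pi_t$, $A_t=r-\langle\pi_t,r\rangle$, and $(1-\gamma)J(\pi)=\langle\pi,r\rangle$. The comparator plays the best action.

*Proof of Proposition 5.1(1).* Put $\epsilon=\bar\epsilon+C_{\rm var}T^{-\zeta/2}$. Take $C$ actions, one with reward $\Delta=\epsilon C/\sqrt{C-1}$ and the rest with reward zero. Let every policy be uniform, with $F_t=0$.

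Then $C_\star=C$ and $\epsilon_t=\Delta\sqrt{C-1}/C=\epsilon\le\bar\epsilon+C_{\rm var}t^{-\zeta/2}$. The gap is $(1-\gamma)\mathcal G_T=\Delta(C-1)/C=\sqrt{C-1}\,\epsilon$. ∎

*Proof of Proposition 5.1(2).* Let $N=\lfloor\sqrt T\rfloor$. Action $0$ has reward $0$, and actions $1,\dots,T+N$ have reward $-1$. Call the actions $t,\dots,t+N-1$ active in round $t$. Let $\pi_t$ be proportional to $1$ on action $0$, to $1/T$ on active actions, and to $T^{-6}$ elsewhere.

The normalizer is independent of $t$ and lies in $[1,2]$. Hence $C_\star\le2$ and $\|\pi_{t+1}-\pi_t\|_1\le2/T$. The probability $p$ of a bad action is constant, and $p\ge N/(2T)\ge T^{-1/2}/4$. In particular, $Z_t^A=r+p$.

With $\lambda=1/(6\ln T)$, the policy $\pi_t$ is the readout of
$$
F_t=Z_t^A+\tfrac56\,\mathbf 1_{\rm active}.
$$
Each active action was active in at most $N$ earlier rounds, so
$$
\epsilon_t^2\le N\Big(\frac N{TW_t}+T^{-6}\Big)\le\frac1{W_t}+\frac1T\le4t^{-\zeta}.
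$$
The entropy of $\pi_t$ is at most $p\ln(e/p)+p\ln(2T)\le p\ln(8eT^{3/2})\le3p\ln T$. Therefore
$$
(1-\gamma)\mathcal G_T^{\rm reg}\ge p-3\lambda p\ln T=p/2\ge T^{-1/2}/8 .\qquad∎
$$

*Proof of Proposition 5.1(3).* Take two actions with rewards $0$ and $-1$. Let $\phi$ be a continuous trapezoidal wave of period $1$. It equals $\varepsilon$ and $1-\varepsilon$ on intervals of equal length, joined by two linear pieces of length $\varepsilon/2$. Over one period,
$$
\int\phi=\tfrac12,\qquad\int\phi(1-\phi)\le2\varepsilon,\qquad\int(\phi-\tfrac12)_+=\int(\tfrac12-\phi)_+\le\tfrac14 .
$$

Put $\theta_t=\sum_{j\le t}j^{-\zeta}$. The points $\theta_k$ with $k\in\mathcal W_t$ have spacing $(1+o(1))/W_t$, uniformly in $k$. Window averages of any continuous function of period $1$ at these points therefore converge to its integral.

Let the bad action have probability $p_t=1/2$ for $t<t_1$ and $p_t=\phi(\theta_t)$ for $t\ge t_1$. For large enough $t_1$, every window average of $p_k$ lies in $[1/5,4/5]$, so $C_{\rm cov}\le5$. Since $\phi$ is Lipschitz, $\|\pi_{k+1}-\pi_k\|_1\le C_\pi k^{-\zeta}$ for a finite $C_\pi$ that also absorbs the single jump at $t_1$.

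Set $\lambda=\varepsilon/\ln(1/\varepsilon)$ and $F_t=\lambda\ln\pi_t$, so that $|F_t|\le\varepsilon$. The two entries of the Bayes target are
$$
\frac{\sum_{k\in\mathcal W_t}p_k(1-p_k)}{\sum_{k\in\mathcal W_t}(1-p_k)}\qquad\text{and}\qquad
-\frac{\sum_{k\in\mathcal W_t}p_k(1-p_k)}{\sum_{k\in\mathcal W_t}p_k}.
$$
Both have limiting magnitude at most $4\varepsilon$. Thus $\epsilon_t\le6\varepsilon$ for all large $t$, and a finite $C_{\rm var}$ covers the earlier rounds. Finally, tiling the run backward by windows shows that the average of $p_t$ tends to $1/2$. That average equals $(1-\gamma)\mathcal G_T$. ∎

## Appendix C. Related Work

### C.1 Dual averaging and policy optimization rates

The algorithm, the replay Bayes target, the regularized gap, and the error model are due to Peng et al. (2026). They build on regularized dual averaging (Xiao, 2010), POLITEX (Abbasi-Yadkori et al., 2019), and policy dual averaging (Ju and Lan, 2022; Gao et al., 2026).

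Square-root rates are known for other updates under other assumptions. Examples include policy mirror descent (Lan, 2023), variance-reduced conservative policy iteration (Agarwal et al., 2023), and single-loop actor-critic methods (Kumar et al., 2026; Hamza and Chen, 2026). To our knowledge, Theorem 4.3 gives the first such rate for a softmax actor controlled through its pooled regression error on a sliding window.

### C.2 Stale labels and action-dependent averaging

Montenegro et al. (2026) bound the effect of stale advantages on policy improvement when PPO reuses data. Oliviers and Vinnicombe (2026) give convergence counterexamples for Monte Carlo exploring starts, which also averages evaluations of past policies separately for each action. Proposition 5.1(3) is a related but more elementary failure, caused by the changing baseline of advantage labels together with a small fitting error.

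### C.3 Sources of the techniques

Single-policy coverage comes from offline reinforcement learning (Rashidinejad et al., 2021). The common core is a Doeblin-type minorization. It is related to the mixture policies of Kakade and Langford (2002) and the truncated importance weights of Munos et al. (2016). The operator $\mathsf T_t$ is an unnormalized conditional value-at-risk (Rockafellar and Uryasev, 2000).

The logarithmic potentials in Layer 3 adapt the coverability argument of Xie et al. (2023). Using KL curvature to square an estimation error, as in Proposition 4.5 and the last step of (2), is standard in regularized policy learning (Lan, 2023; Zhao et al., 2025). The new steps are the iterated contraction of label drift and the use of the window's core to eliminate all-action coverage.
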